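# Sharp limits for estimating cluster-specific while-alive rates in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster-average while-alive estimand of Fang, Zhao and Li (2026) can be estimated at the parametric rate under any amount of censoring compatible with positivity, but it weights clusters by their mean survival. We determine how far this guarantee extends to the equally weighted mean of the clusters' own rates. Outcomes may be arbitrarily dependent within clusters. We assume a bounded second moment for the cluster rate, and that members are censored independently, with a known survival function $K$ of bounded hazard on $[0,\tau]$.

For clusters of size $n$, the $n$th root of the minimax asymptotic variance converges to a constant $\rho(K)$, given by a variational formula for one participant. For $M$ clusters of unrestricted size, the minimax mean squared error is $M^{-1+o(1)}$ if $\rho(K)=1$ and polynomially larger otherwise. The worst exponent among all such $K$ with $K(\tau)\ge\kappa$ is $\min\{1,\kappa/(1-\kappa)\}$. Under a strict form of the criterion, we construct an unbiased estimator whose variance bound is free of cluster size. This covers $K(\tau)\ge1/2$, and constant hazards with $K(\tau)\ge0.05$. The estimator relies on the censoring model and is not doubly robust.

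## 1 Introduction

Trials in chronic disease often record hospitalizations or injuries that recur until death. While-alive estimands divide this burden by time alive, so that longer survival is not counted as harm (Mao, 2023; Schmidli et al., 2023). With individual randomization, one may take a ratio of population means, whose components admit multiply robust estimation (Baer et al., 2025), or a mean of patient-level ratios (Ragni et al., 2026).

Fang, Zhao and Li (2026), hereafter FZL, developed the ratio of means for cluster-randomized trials (CRTs). Their Theorems 3 and 4 give double robustness and root-$M$ inference from $M$ clusters, without restricting the dependence within clusters. However, their cluster-average estimand weights each cluster's rate by its mean survival, and it can increase when treatment lowers the rate in every cluster. In the terminology of Kahan et al. (2024), it is marginal rather than cluster-specific. Other methods for incomplete CRT outcomes also target marginal quantities (Wang et al., 2024; Fang et al., 2025; Fang and Li, 2026). We know of no previous minimax theory for the cluster-specific while-alive rate under censoring.

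The difficulty is that a cluster's rate depends nonlinearly on all $n$ members. If each completes follow-up with probability $\kappa$, weighting the complete clusters inflates the second moment by $\kappa^{-n}$. The closest mathematical work concerns lossy population recovery, in which the probability of a binary string is estimated from samples whose bits are retained with probability $\kappa$ (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) showed that its risk exponent is $\min\{1,\kappa/(1-\kappa)\}$; see also De et al. (2017). Right censoring differs from erasure because it reveals a lower bound on each missing survival time. As a result, our answer depends on the whole censoring curve.

For independent member censoring with a known bounded hazard, we find the exact exponential cost of cluster size for every censoring curve (Theorem 2). We also give a necessary and sufficient condition for the parametric exponent to hold uniformly in cluster size (Theorem 3). The positive results come from a product estimator (Theorem 1). The population recovery exponent emerges as the worst case over censoring curves (Theorem 4), and that proof adapts the complex-analytic ideas of Polyanskiy et al. Table 1 compares the settings.

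**Table 1.** Related work.

| Work | Target | Observation | Minimax rates |
|---|---|---|---|
| Kahan et al. (2024) | Marginal and cluster-specific effects | Complete | No |
| FZL | Marginal while-alive rate | Right censored | No |
| Polyanskiy et al. (2017) | Probability of a string | Erasures | Yes |
| This paper | Cluster-specific while-alive rate | Right censored | Yes |

Section 2 presents the estimand and estimator, and Section 3 the minimax results. Section 4 evaluates the criterion for common censoring patterns, and Section 5 discusses limitations. All proofs are in the Supplementary Appendix.

## 2 Cluster-specific while-alive estimand and estimator

### 2.1 Notation and estimands

Fix a horizon $\tau$ and an arm $a\in\{0,1\}$. We suppress arm and cluster indices where possible. A cluster has baseline information $\mathcal F$, which includes its size $n$. Member $j$ has potential death time $D_j>0$, time alive $T_j=D_j\wedge\tau$, and weighted recurrent event count $N_j\ge0$ by time $T_j$. Put

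$$T_+=\sum_{j=1}^nT_j,\qquad N_+=\sum_{j=1}^nN_j,\qquad R=\frac{N_+}{T_+},\qquad \theta_a=E(R^a).$$

The contrast $\theta_1-\theta_0$ is the average of the clusters' own rate differences. When $n=1$, $\theta_a$ is the patient-weighted rate. The cluster-average estimand of FZL is instead $E(\bar TR)/E(\bar T)$, where $\bar T=T_+/n$.

The two contrasts can differ in sign. Take $\tau=1$ and two equally common cluster types. Let $(\bar T,R)$ equal $(1,1)$ and $(1/2,4)$ under control, and $(1,0.9)$ and $(1,3.6)$ under intervention. Every cluster's rate falls by 10%, and $\theta$ falls from $2.5$ to $2.25$. The marginal rate rises from $2$ to $2.25$.

### 2.2 Unbiased estimation

With censoring time $C_j$, we observe $X_j=T_j\wedge C_j$, $\delta_j=1(T_j\le C_j)$, and the event history up to $X_j$. In particular, $\delta_j=1$ for a member followed to $\tau$.

**Assumption 1 (Design).** Clusters are independent and identically distributed. Treatment $A$ is independent of the baseline and potential variables, with known $\pi_a=P(A=a)>0$. The data are generated by the potential variables of the assigned arm.

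**Assumption 2 (Independent member censoring).** Given $\mathcal F$, the times $C_1,\ldots,C_n$ are mutually independent and independent of all outcome histories. Each $K_j(t)=P(C_j\ge t\mid\mathcal F)$ has a hazard bounded by a constant $L>0$ on $[0,\tau]$, and $K_j(\tau)\ge\kappa>0$.

FZL allow dependent censoring times within a cluster. That generality is unavailable for $\theta_a$.

**Proposition 1 (Nonidentification).** For every $n\ge2$, there is a known joint censoring law, independent of the outcomes, with bounded marginal hazards and $K_j(\tau)=1-1/n$, under which $\theta_a$ is not identified.

Our construction starts from the Laplace representation of a reciprocal (Cressie et al., 1981):

$$R=\sum_jN_j\int_0^\infty e^{-sT_j}\prod_{l\ne j}e^{-sT_l}\,ds.\tag{1}$$

Let $\Omega_j=1/K_j-1$ denote the censoring odds. Choose functions $m_{j,s}:[0,\tau]\to[0,1]$, jointly measurable in time, $s$ and $\mathcal F$, and set

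$$g_j(s)=\frac{\delta_je^{-sX_j}+(1-\delta_j)m_{j,s}(X_j)}{K_j(X_j)}-\int_0^{X_j}m_{j,s}(u)\,d\Omega_j(u).$$

This is the standard augmented censoring transformation (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007). Substituting it into (1) gives

$$\widehat R=\sum_j\frac{\delta_jN_j}{K_j(X_j)}\int_0^\infty e^{-sX_j}\prod_{l\ne j}g_l(s)\,ds,\qquad \widehat\theta_a=\frac1M\sum_{i=1}^M\frac{1(A_i=a)}{\pi_a}\widehat R_i.\tag{2}$$

Write $E_*$ for expectation given $\mathcal F$ and all outcome histories, and let $\|Z\|=(E_*|Z|^2)^{1/2}$. For a censoring curve $K$ with odds $\Omega$, and a measurable $m:[0,\tau]\to[0,1]$, define

$$v(s,m,t)=\int_0^t\{e^{-st}-m(u)\}^2\,d\Omega(u),\qquad J(s,m)=\sup_{0<t\le\tau}\frac{v(s,m,t)}{1-e^{-2st}}.$$

A subscript $j$ means that $K=K_j$.

**Lemma 1 (Moments of one factor).** Under Assumption 2, $|g_j(s)|\le1/\kappa$ and

$$E_*g_j(s)=e^{-sT_j},\qquad \|g_j(s)\|^2=e^{-2sT_j}+v_j(s,m_{j,s},T_j).$$

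Thus $J<1$ makes each factor's second moment less than one, whatever the member's survival time.

### 2.3 Asymptotic properties

**Theorem 1 (A bound free of cluster size).** Suppose Assumption 2 holds. Take $m_{j,s}=0$ for $s>L$, and suppose $J_j(s,m_{j,s})\le q<1$ for all $j$ and $s\le L$. With $\varepsilon=(1-q)/(2+2L\tau)$,

$$E_*\widehat R=R,\qquad E_*\widehat R^2\le\frac{R^2}{\kappa\varepsilon^2}.$$

**Corollary 1 (Inference).** Suppose Assumption 1 holds, and that in both arms the conditions of Theorem 1 hold and $E(R^2)<\infty$. Then $\widehat\theta_1-\widehat\theta_0$ is unbiased and root-$M$ asymptotically normal. The sample variance of its cluster-level summands consistently estimates its asymptotic variance.

No moment of cluster size is required. Errors in the censoring hazards also do not accumulate with cluster size.

**Proposition 2 (Working censoring hazards).** In Theorem 1, suppose also that $m_{j,s}\ge e^{-s\tau}$ for $s\le L$. Compute $\widetilde R$ from (2) using working hazards that are determined by $\mathcal F$ and lie uniformly within $d$ of the true hazards. There are $d_0,\Gamma>0$, depending only on $(q,L,\tau)$, such that for $d\le d_0$,

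$$|E_*\widetilde R-R|\le\Gamma dR,\qquad\|\widetilde R\|\le\Gamma R.$$

Hazards fitted on independent clusters with uniform error $d\le d_0$ therefore give conditional mean squared error $O(d^2+M^{-1})$ when $E(R^2)<\infty$.

## 3 Minimax limits

In this section all members share one known curve $K$ satisfying Assumption 2, and there is one event type with unit weight. We observe $M$ clusters from one arm. The lower bounds transfer to the treatment contrast by holding the other arm fixed.

Fix $B>0$ and define

$$\mathcal R_M(n,K)=\inf_{\widehat\theta}\sup_PE_P\{\widehat\theta-\theta(P)\}^2,$$

where $P$ ranges over all outcome laws for clusters of size $n$ with $E_P(R^2)\le B^2$. Let $\mathcal R_M(K)$ be the same risk when the distribution of cluster size is unrestricted. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $M$ or $n$.

Both risks are governed by quantities that involve only one participant:

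$$\rho(K)=\sup_{s>0}\ \inf_m\ \sup_{0<t\le\tau}\{e^{-2st}+v(s,m,t)\},\qquad I(K)=\sup_{s>0}\ \inf_mJ(s,m).$$

Letting $t\downarrow0$ shows that $\rho(K)\ge1$.

### 3.1 Fixed cluster size

**Theorem 2 (Exact exponential cost).** Let $V_n(K)=\limsup_{M\to\infty}M\mathcal R_M(n,K)$. For every $K$ with bounded hazard,

$$\lim_{n\to\infty}V_n(K)^{1/n}=\rho(K).$$

The upper bound uses (2). For the lower bound, convex duality supplies a least favorable perturbation for one participant, and we multiply independent copies of it across the cluster.

### 3.2 Unrestricted cluster size

**Theorem 3 (Sharp criterion).** For every $K$ with bounded hazard, $\rho(K)=1$ if and only if $I(K)\le1$. Moreover:

1. If $I(K)<1$, then $\mathcal R_M(K)\asymp M^{-1}$, and (2) attains this rate.
2. If $I(K)=1$, then $\mathcal R_M(K)=M^{-1+o(1)}$.
3. If $I(K)>1$, then $\mathcal R_M(K)\gtrsim M^{-\gamma}$ for some $\gamma<1$. Clusters of size $O(\log M)$ suffice for this lower bound.

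**Theorem 4 (Worst exponent under positivity).** Fix $0<\kappa<1$, and consider curves with bounded hazard and $K(\tau)\ge\kappa$.

1. If $\kappa\ge1/2$, every such curve has $\mathcal R_M(K)\asymp M^{-1}$.
2. If $\kappa<1/2$, every such curve has $\mathcal R_M(K)\lesssim M^{-\kappa/(1-\kappa)}$, with a constant depending on its hazard bound. For each $\gamma>\kappa/(1-\kappa)$, some such curve, depending on $\gamma$ but not on $M$, has $\mathcal R_M(K)\gtrsim M^{-\gamma}$.

**Remark 1 (Correct working models do not help).** Each lower bound compares two laws that agree on the distribution of every single member's history. The censoring, terminal event and recurrent event nuisance functions of FZL are therefore identical under both laws. The bounds persist if all three are supplied exactly.

## 4 Applications to censoring patterns

**Proposition 3 (Explicit conditions).** Let $K$ have hazard at most $L$.

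1. If $K(\tau)\ge1/2$, then $I(K)<1$. Theorem 1 applies with $m_s\equiv1$ for $s\le L$ and $q=\tanh(L\tau/2)$.
2. If $\Omega(t)(\tau-t)\le4qt$ on $[0,\tau]$ for some $q<1$, then $I(K)\le q$. Theorem 1 applies with $m_s\equiv e^{-s\tau}$ for $s\le L$.
3. In all cases, $I(K)\ge\Omega(2\tau/3)/153$.

Neither choice of $m_s$ needs an outcome model. Both apply to covariate-dependent censoring if every $K_j$ satisfies the stated condition with common constants.

**Uniform censoring.** Suppose $C_j$ is uniform on $[0,\tau']$ with $\tau'>\tau$, as under independent staggered entry. Then $\Omega(t)=t/(\tau'-t)$, so part 2 applies with $q=1/4$. The parametric rate holds however small the fixed value $K(\tau)>0$ is.

**Constant hazard.** Suppose $K(t)=e^{-\lambda t}$. For $0<y\le1$,

$$\frac{(e^{3y}-1)(1-y)}y\le3+\frac32y-\frac98y^3\le\frac{11}3,$$

because all omitted Taylor coefficients are negative. Hence $\lambda\tau\le3$ gives $I(K)\le11/12$. On the other hand, $\lambda\tau\ge8$ gives $\Omega(2\tau/3)>200$, so $I(K)>1$. A transition therefore occurs within the exponential family, but only at extreme censoring levels.

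## 5 Discussion

The guarantee of FZL does not extend to equally weighted cluster rates under positivity alone. With independent member censoring of known bounded hazard, its parametric exponent extends uniformly over cluster sizes exactly when $I(K)\le1$. The timing of censoring matters. A censoring probability slightly above one half can destroy the parametric rate if it is concentrated early enough, whereas a constant hazard giving a probability of 95% does not.

Several limitations remain. Estimator (2) is not doubly robust, and we do not claim that it is efficient at a given law. It can be negative and has not been evaluated numerically. The lower bounds use strong higher-order dependence, which a frailty model may exclude. Finally, we have not determined the subpolynomial factor when $I(K)=1$, or the exact exponent for an individual curve with $I(K)>1$.

# Supplementary Appendix

Sections A1 and A2 analyze the estimator. Section A3 develops the lower-bound tools, and Sections A4 and A5 prove the minimax theorems.

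We repeatedly use the following fact. If a cluster statistic has conditional bias at most $b_1R$ in absolute value and conditional norm at most $b_2R$, then its average over $M$ clusters has mean squared error at most

$$E(R^2)\,(b_1^2+b_2^2/M).\tag{S1}$$

## A1 Proofs for the estimator

**Proof of Lemma 1.** Drop the member index, and put $t=T$ and $h=e^{-st}$. The variable $g$ is a difference of two terms in $[0,1/\kappa]$, which gives the bound on $|g|$. Since $1/K(X)-\Omega(X)=1$,

$$g-h=(1-\delta)\frac{m(C)-h}{K(C)}-\int_0^X(m-h)\,d\Omega.\tag{S2}$$

Let $\lambda$ be the censoring hazard, so that $d\Omega=\lambda K^{-1}du$. The right side of (S2) is almost surely the integral over $[0,t]$ of $(m-h)/K$ against the martingale $1(C\le u)-\int_0^{u\wedge C}\lambda$. Its mean is zero, and its variance is

$$\int_0^t(m-h)^2K^{-2}K\lambda\,du=v(s,m,t).\qquad\square$$

**Proof of Theorem 1 and Corollary 1.** The factors in each summand of (2) involve distinct members and are conditionally independent. Each $g_l$ is bounded and $T_j>0$, so Fubini's theorem, Lemma 1 and (1) give $E_*\widehat R=R$.

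For $s\le L$, the inequality $1-e^{-x}\ge x/(1+x)$ gives

$$\|g_l(s)\|^2\le1-(1-q)(1-e^{-2sT_l})\le\exp\left\{-\frac{2(1-q)sT_l}{1+2L\tau}\right\}.$$

For $s>L$,

$$\|g_l(s)\|^2=e^{-2sT_l}/K_l(T_l)\le e^{-sT_l}.\tag{S3}$$

In both cases,

$$\|g_l(s)\|\le e^{-\varepsilon sT_l}.\tag{S4}$$

Independence and Minkowski's inequality now yield

$$\|\widehat R\|\le\kappa^{-1/2}\sum_jN_j\int_0^\infty e^{-\varepsilon sT_+}ds=\frac{R}{\sqrt\kappa\,\varepsilon}.$$

The corollary follows from the central limit theorem and law of large numbers for independent clusters. $\square$

**Proof of Proposition 2.** We may take $\kappa=e^{-L\tau}$ and $d\le L/4$. Fix a member with $T=t$, and put $h=e^{-st}$.

For $s\le L$, we have $|m-h|\le s\tau$. The errors in $1/K$ and $\Omega'$ are uniformly $O(d)$. Identity (S2) is algebraic and also holds for the working curve, so

$$|\widetilde g-g|\lesssim ds\{(1-\delta)+t\}.$$

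Since $E_*(1-\delta)\le Lt$, it follows that $E_*|\widetilde g-g|\lesssim dst$. Both variables are bounded, so their second moments also differ by $O(dst)$. Here $st\le L\tau$, and therefore (S4) gives $\|\widetilde g\|^2\le e^{-2\varepsilon st}\{1+O(dst)\}$.

For $s>L$, we have $E_*\widetilde g=hK(t)/\widetilde K(t)$. Hence

$$|E_*\widetilde g-h|\le dt\,e^{-(s-d)t},\qquad\|\widetilde g\|^2\le e^{-(2s-L-2d)t}\le e^{-st/2}.$$

Consequently, for sufficiently small $d$ and all $s>0$,

$$\|\widetilde g\|\le e^{-\varepsilon st/2},\qquad |E_*\widetilde g-h|\lesssim dst\,e^{-\varepsilon st/2}.$$

The norm bound follows as in Theorem 1. For the bias, use $E_*\{\delta_j/\widetilde K_j(T_j)\}=1+O(d)$ and telescope the product. This gives

$$|E_*\widetilde R-R|\lesssim dN_+\int_0^\infty(1+sT_+)e^{-\varepsilon sT_+/2}ds\lesssim dR.\qquad\square$$

## A2 Choice of the augmentation

**Proof of Proposition 3.** Direct substitution gives

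$$J(s,1)\le\Omega(\tau)\tanh(s\tau/2).\tag{S5}$$

For $s>L$, we have $\Omega(t)\le e^{st}-1$, so $J(s,0)=\sup_t\Omega(t)/(e^{2st}-1)\le1/2$. These two bounds prove part 1.

By Cauchy–Schwarz, $(1-e^{-x})^2\le x\int_0^xe^{-2u}du\le x/2$. Therefore

$$\frac{v(s,e^{-s\tau},t)}{1-e^{-2st}}=\frac{\Omega(t)(1-e^{-s(\tau-t)})^2}{e^{2st}-1}\le\frac{\Omega(t)(\tau-t)}{4t},$$

which proves part 2.

For part 3, choose $s$ with $e^{-s\tau/3}=3/4$. At $t=2\tau/3$ and $t=\tau$, the values of $e^{-st}$ are $h_1=9/16$ and $h_2=27/64$. For every $m$,

$$J(s,m)\ge\frac{v(s,m,2\tau/3)+v(s,m,\tau)}{2-h_1^2-h_2^2}\ge\frac{\Omega(2\tau/3)(h_1-h_2)^2}{2(2-h_1^2-h_2^2)}=\frac{81\,\Omega(2\tau/3)}{12334}.\qquad\square$$

**Lemma A1 (Measurable choice).** If $x>I(K)$, there is a jointly measurable $m_s(u)$ with $J(s,m_s)<x$ for all $s>0$. If $x>\rho(K)$, there is one with $\sup_t\{e^{-2st}+v(s,m_s,t)\}<x$ for all $s>0$.

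*Proof.* Fix $m$. Since $\Omega(t)\le tLe^{L\tau}$, the function $v(s,m,t)/t$ is bounded and Lipschitz in $s$, uniformly in $t$. The function $(1-e^{-2st})/t$ is 2-Lipschitz in $s$ and is at least $(1-e^{-2s\tau})/\tau$. Both suprema in the statement are therefore continuous in $s$ for fixed $m$.

The sets of $s$ on which a given $m$ satisfies the required inequality thus form an open cover of $(0,\infty)$. Take a countable subcover and use, for each $s$, the first function that qualifies. $\square$

## A3 Lower-bound tools

A *block* consists of times alive $(T_1,\ldots,T_b)$, taking finitely many values in $(0,\tau]^b$, and a jointly distributed variable $\sigma\in[-1,1]$. Let $O=(X_j,\delta_j)_{j\le b}$ result from independent censoring under $K$. We call it an *$(\alpha,\beta)$-block*, with $\alpha,\beta>0$, if for some $s>0$,

$$\left|E\left(\sigma e^{-s\sum_jT_j}\right)\right|\ge\alpha,\qquad E\{E(\sigma\mid O)^2\}\le\beta.$$

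Necessarily $\alpha<1$.

**Lemma A2 (Products of blocks).** Fix an $(\alpha,\beta)$-block of size $b$. For $n\ge2b+2$, let $k$ be the largest even integer with $kb+2\le n$. Then

$$\mathcal R_M(n,K)\gtrsim\alpha^{2k}\min\{1,(M\beta^k)^{-1}\}.\tag{S6}$$

If also $\beta<1$ and $\alpha^2\ge\beta^\gamma$ for some $\gamma>0$, then $\mathcal R_M(K)\gtrsim M^{-\gamma}$, using clusters of size $O(\log M)$.

*Proof.* Define a reference law $P_0$ from the following independent parts:

- $k$ copies of the block, with variables $\sigma_1,\ldots,\sigma_k$;
- two members with $T$ uniform on $\{\tau/2,\tau\}$, carrying signs $\sigma',\sigma''$ equal to $1$ at $\tau/2$ and $-1$ at $\tau$;
- $r=n-kb-2<2b$ members with $T=\tau$.

Throughout, $T=\tau$ means survival beyond $\tau$. Let $t_*$ be the smallest possible time alive. Draw an independent Bernoulli variable $\xi$ with mean $p_0=\min(1,B^2t_*^2)$. If $\xi=1$, give every member one event at $t_*/2$, and otherwise give no events. Then $R=\xi n/T_+\le\xi/t_*$.

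Set

$$\frac{dP_\pm}{dP_0}=1\pm\zeta\sigma'\sigma''\prod_{i=1}^k\sigma_i,\qquad\zeta=\min\{1,(2M\beta^k)^{-1/2}\}.$$

The two extra signs are centered, so these are probability laws. They preserve the law of $\xi$, and hence satisfy $E(R^2)\le B^2$. For any member, at least one extra sign belongs to someone else. Integrating it out shows that the member's history has the same law under $P_+$ and $P_-$. This justifies Remark 1.

*Distance between the observed laws.* The observations are functions of $\xi$ and all pairs $(X_j,\delta_j)$, so we may reveal these to the estimator. By independence under $P_0$, their likelihood ratios are $1\pm\ell$. Here $\ell$ is $\zeta$ times the product of the conditional means of $\sigma',\sigma'',\sigma_1,\ldots,\sigma_k$, each given the observations of its own part. Thus

$$E_0\ell^2\le\zeta^2\beta^k\le\frac1{2M}.$$

The Hellinger affinity for one cluster is $E_0\sqrt{1-\ell^2}\ge1-1/(2M)$. For $M$ clusters it is at least $1/2$. By Cauchy–Schwarz, the minimum of the two sample densities then integrates to at least $1/8$. Le Cam's two-point argument, using $(x-\theta_+)^2+(x-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$, gives

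$$\mathcal R_M(n,K)\ge(\theta_+-\theta_-)^2/32.$$

*Separation of the targets.* Put $\phi(u)=E(\sigma e^{-u\sum_{j\le b}T_j})$ and $\phi_0(u)=(e^{-u\tau/2}-e^{-u\tau})/2$. Then

$$\theta_+-\theta_-=2\zeta p_0n\int_0^\infty e^{-ur\tau}\phi_0(u)^2\phi(u)^k\,du.$$

The integrand is nonnegative because $k$ is even. Since $|\phi'|\le b\tau$, we have $|\phi(u)|\ge\alpha-b\tau(u-s)$ on $[s,s+\alpha/(b\tau)]$. On this interval, $e^{-ur\tau}\phi_0(u)^2$ is bounded below by a positive constant free of $n$. Hence

$$\theta_+-\theta_-\gtrsim\frac{\zeta n\alpha^{k+1}}{k+1}\gtrsim\zeta\alpha^k,$$

which proves (S6).

For the last assertion, take the least positive even $k$ with $M\beta^k\le1$, and set $n=kb+2$. Then $\alpha^{2k}\ge\beta^{\gamma k}\ge(\beta^2/M)^\gamma$. $\square$

**Lemma A3 (One-participant duality).** Fix $s,x>0$. Suppose that no $m$ satisfies $e^{-2st}+v(s,m,t)\le x$ for all $t\in(0,\tau]$. Then there is an $(\alpha,\beta)$-block of size one with $\alpha^2/\beta>x$.

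*Proof.* The functions $0\le m\le1$ form a convex, weakly compact subset of $L^2(d\Omega)$. Each map $m\mapsto e^{-2st}+v(s,m,t)$ is convex and norm continuous, hence weakly lower semicontinuous. By compactness, finitely many times already impose incompatible constraints. The maximum of the corresponding maps attains its minimum, which therefore exceeds $x$.

Sion's (1958) theorem allows minimum and maximum to be exchanged over compact convex sets when the function is convex and lower semicontinuous in the minimizing variable, and linear and continuous in the other. Apply it to mixtures of these finitely many maps. We obtain a law for $T$, with support $t_1<\cdots<t_r$, such that

$$E\{h^2+v(s,m,T)\}>x\quad\text{for every }m,\qquad\text{where }h=e^{-sT}.\tag{S7}$$

Let $\mathcal G_i$ be generated by the events $\{T=t_1\},\ldots,\{T=t_i\}$, with $\mathcal G_0$ trivial. Define the orthogonal martingale differences

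$$d_i=E(h\mid\mathcal G_i)-E(h\mid\mathcal G_{i-1}).$$

Take $m(u)=E(h\mid T>u)$ for $u<t_r$, and $m(u)=0$ otherwise. Then

$$E[1(T>u)\{h-m(u)\}^2]=\sum_{i:t_i>u}Ed_i^2.$$

Integrating against $d\Omega$ gives $Ev(s,m,T)=\sum_i\Omega(t_i)Ed_i^2$. Thus (S7) implies

$$Q:=(Eh)^2+\sum_i\frac{Ed_i^2}{K(t_i)}>x.$$

Put $\sigma_0=Eh+\sum_id_i/K(t_i)$, so that $E(\sigma_0h)=Q$. Given a value of $C$ for which exactly $i$ support points satisfy $t_l\le C$, the observation $O$ is $\mathcal G_i$-measurable. Jensen's inequality and orthogonality give

$$E\{E(\sigma_0\mid O)^2\}\le(Eh)^2+\sum_iP(C\ge t_i)\frac{Ed_i^2}{K(t_i)^2}=Q.$$

With $z=\max|\sigma_0|$, take $\sigma=\sigma_0/z$, $\alpha=Q/z$ and $\beta=Q/z^2$. Then $\alpha^2/\beta=Q>x$. $\square$

**Proof of Proposition 1.** Censor one uniformly chosen member at a uniform time in $(0,\tau/4)$, and follow all others to $\tau$. This law has the stated marginals.

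Under $P_0$, let the $T_j$ be independent and uniform on $\{\tau/2,\tau\}$, with signs $\sigma_j$ equal to $1$ and $-1$, respectively. Give each member one event at $\tau/4$. The laws $(1\pm\prod_j\sigma_j)P_0$ agree on every set of $n-1$ members, so they generate the same observed law. Their targets differ by $2n\int_0^\infty\phi_0(u)^n\,du>0$. $\square$

## A4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $x>\rho(K)$. Use Lemma A1 for $s\le L$, and take $m_s=0$ for $s>L$. Estimator (2) remains unbiased. By Lemma 1, (S3) and $T_+\le n\tau$,

$$\|\widehat R\|\le\kappa^{-1/2}N_+\left(Lx^{n/2}+\frac2{T_+}\right)\le\kappa^{-1/2}R\,(L\tau nx^{n/2}+2).$$

Hence $\limsup_nV_n^{1/n}\le x$.

Conversely, fix $0<x<\rho(K)$. Lemma A3 applies for some $s$ and gives a block of size one. In (S6), $k\in\{n-3,n-2\}$. Letting $M\to\infty$ and then $n\to\infty$ gives

$$\liminf_nV_n^{1/n}\ge\alpha^2/\beta>x.\tag{S8}$$

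Let $x\to\rho(K)$ in both bounds. $\square$

**Proof of Theorem 3.** If $I(K)\le1$, then for every $s$ and $\eta>0$ some $m$ has $J(s,m)\le1+\eta$. This gives $e^{-2st}+v(s,m,t)\le1+\eta$ for all $t$, so $\rho(K)=1$.

If $I(K)>1$, Lemma A3 applies with $x=1$ and yields $\beta<\alpha^2<1$. The argument for (S8) gives $\rho(K)\ge\alpha^2/\beta>1$. Lemma A2 proves part 3 with $\gamma=2\log\alpha/\log\beta<1$.

For every $K$, the block $T=\tau$, $\sigma=1$ with $n=4$ gives $\mathcal R_M(K)\gtrsim M^{-1}$. Part 1 now follows from Lemma A1 and Theorem 1. It remains to prove the upper bound in part 2.

*Construction.* By (S5), choose $s_1\in(0,L)$ with $J(s,1)\le1/2$ for $s\le s_1$. Use $m_s=1$ for $s\le s_1$ and $m_s=0$ for $s>L$. By (S4), these portions of (2) are unbiased for the corresponding portions of (1) and have norm $O(R)$.

For $s\in(s_1,L]$, choose $m_s$ with $J(s,m_s)\le1+\eta$, where $\eta>0$ is fixed below. For a member with $T=t$, this gives

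$$\|g\|^2\le1+2\eta Lt.$$

On this range of $s$, replace the product in (2) by

$$G_j(s)=1\Big(\sum_{l\ne j}U_lX_l\le H\Big)\prod_{l\ne j}g_l(s),$$

where $H\ge0$ and the $U_l$ are auxiliary independent fair Bernoulli variables. Below, $E_*$ also averages over them. Averaging them out of the final estimator cannot increase its risk. Write $S=T_+-T_j$.

*Second moment.* We have $E_*g\ge y:=e^{-L\tau}$ and $|g|\le1/\kappa$. Also $P_*(X<ut)\le Lu\tau$ for $0<u<1$. Fix $u$ with $Lu\tau/\kappa\le y/2$. Then $E_*\{g1(X\ge ut)\}\ge y/2$, and Jensen's inequality gives $E_*(g^2X)\ge uty^2/4$.

For $0<z\le1/\tau$, we have $1-e^{-zX}\ge zX/2$. With $c_1=uy^2/16$, it follows that

$$E_*(g^2e^{-zUX})\le1+2\eta Lt-c_1zt.$$

Fix $z$, put $c_2=s_1/\{4(1+s_1\tau)\}$, and choose $\eta$ with $\eta L\le\min(c_1z/4,\,2c_2)$. Bounding the indicator by $\exp\{z(H-\sum_{l\ne j}U_lX_l)\}$ yields

$$\|G_j(s)\|^2\le e^{zH}e^{-c_1zS/2}.$$

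*Bias.* If $S\le H$, the indicator always equals one, so there is no bias. Otherwise, condition on the $U_l$. The factors with $U_l=0$ are independent of the indicator and of the remaining factors. Hence

$$|E_*G_j(s)|\le\prod_{l\ne j}\frac{e^{-sT_l}+\|g_l(s)\|}2\le e^{-c_2S}.$$

The last step uses $e^{-st}\le1-4c_2t$ and $\|g\|\le1+2c_2t$. The target $e^{-sS}$ obeys the same bound. In either case, the absolute bias is at most $2e^{-c_2H/2}e^{-c_2S/2}$.

*Conclusion.* For each fixed $c>0$,

$$\int_{s_1}^Le^{-sT_j-cS}ds\le Le^{-\min(s_1,c)T_+}\lesssim1/T_+.$$

The modified statistic therefore has bias $O(e^{-c_2H/2}R)$ and norm $O(e^{zH/2}R)$, with constants that may depend on $z$. Take $H=(\log M)/c_2$. By (S1), the risk is $O(M^{-1+z/c_2})$. Since $c_2$ does not depend on $z$, and $z$ can be arbitrarily small, part 2 follows. $\square$

## A5 Proof of Theorem 4

Part 1 follows from Proposition 3 and Theorem 3. Assume from now on that $\kappa<1/2$.

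### A5.1 Upper bound

We use a Carleman-type contour formula, which makes the three-lines argument of Polyanskiy et al. (2017) constructive. For $s\le L$, put $u_l=1-e^{-sT_l}$ and define, for complex $z\ne0$,

$$F_j(z)=\prod_{l\ne j}\Big(1-\frac{u_l}z\Big),\qquad\widehat F_j(z)=\prod_{l\ne j}\Big(1-\frac{\delta_lu_l}{K(X_l)z}\Big).$$

Then $\widehat F_j$ is observable and $E_*\widehat F_j=F_j$. Moreover, $F_j(1)=e^{-sS}$, where $S=T_+-T_j$. Direct calculation gives

$$\Big|1-\frac uz\Big|^2=1-\frac{u(2\operatorname{Re}z-u)}{|z|^2},\qquad E_*\Big|1-\frac{\delta u}{K(X)z}\Big|^2=1-\frac{u\{2\operatorname{Re}z-u/K(T)\}}{|z|^2}.$$

Let $\mathcal L_0$ and $\mathcal L_1$ be the upward-oriented lines $\operatorname{Re}z=1/2$ and $\operatorname{Re}z=1/(2\kappa)$. The first expression on $\mathcal L_0$, and the second on $\mathcal L_1$, are at most $1-u(1-u)/|z|^2$. Also $u_l(1-u_l)\ge\eta sT_l$, where $\eta=e^{-2L\tau}$.

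Thus both $|F_j(z)|$ on $\mathcal L_0$ and $\|\widehat F_j(z)\|$ on $\mathcal L_1$ are at most $\exp\{-\eta sS/(4|z|^2)\}$. Because $\eta/(4|z|^2)\le1$ on both lines,

$$\int_0^Le^{-sT_j}\exp\Big\{-\frac{\eta sS}{4|z|^2}\Big\}ds\le\frac{4|z|^2}{\eta T_+}.\tag{S9}$$

For $H\ge0$, let

$$W(z)=\frac{e^{H(z-1)}}{2\pi\mathrm i\,z^3(z-1)}.$$

The function $F_j$ is analytic and bounded between the two lines, and $z=1$ lies strictly between them. The residue theorem gives

$$F_j(1)=\int_{\mathcal L_1}F_jW\,dz-\int_{\mathcal L_0}F_jW\,dz.$$

For $s\le L$, replace the product in (2) by $\operatorname{Re}\int_{\mathcal L_1}\widehat F_jW\,dz$. For $s>L$, keep the product with $m_s=0$. The bias comes only from the integral over $\mathcal L_0$.

The function $1/(|z||z-1|)$ is integrable on both lines. Therefore (S9), (S3) and Minkowski's inequality show that the resulting statistic has bias $O(e^{-H/2}R)$ and norm $O(e^{H\{1/(2\kappa)-1\}}R)$. Choose $e^H=M^{\kappa/(1-\kappa)}$. Both terms of (S1) are then $O(M^{-\kappa/(1-\kappa)})$.

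### A5.2 Lower bound

Fix $\gamma>\kappa/(1-\kappa)$. Choose $\kappa_1\in(\kappa,1)$ and $r\in(0,1)$ so that $\kappa'=1-r(1-\kappa_1)$ satisfies $\kappa'/(1-\kappa')<\gamma$. Put

$$\alpha=\tfrac12(1-r)e^{-H},\qquad\beta=2e^{-2H(1-\kappa')/\kappa'}.$$

Fix $H$ large enough that $\beta<1$ and $\alpha^2\ge\beta^\gamma$. By Lemma A2, it suffices to construct an $(\alpha,\beta)$-block for some admissible $K$.

*The block.* As in the population recovery literature, we obtain the perturbation from a bounded analytic function. On the open unit disk, let

$$f(z)=\exp\Big(-H\frac{1+z}{1-z}\Big)=\sum_{l\ge0}f_lz^l.$$

Since $|f|\le1$, its coefficients, which are real, lie in $[-1,1]$.

Choose $b$ such that $P\{\operatorname{Bin}(b,\kappa)>\kappa_1b\}\le\beta/2$. Draw $G$ with $P(G=l)=(1-r)r^l$ for $l\ge0$, and set $\sigma=f_G$. Throw $G$ balls independently and uniformly at the $b$ members. A member receiving a ball has $T=\tau$, and every other member has $T=t_0$. The time $t_0\in(0,\tau)$ is chosen below.

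Let $K$ have hazard $t_0^{-1}\log(1/\kappa)$ on $[0,t_0]$ and zero on $(t_0,\tau]$. This hazard is bounded and $K(\tau)=\kappa$.

*The bound $\beta$.* Each member is either censored before $t_0$ or fully observed. Condition on the censoring times, and let $p$ be the fully observed fraction. Reveal the number $Y$ of balls that hit these members, together with their locations. This determines $O$. Given $Y$, the locations are independent of $G$, and $Y\mid G\sim\operatorname{Bin}(G,p)$.

Put $p'=1-r(1-p)$, and write $f(1-p'+p'z)=\sum_lc_lz^l$. The identity

$$f(1-p'+p'z)=e^{-H(1/p'-1)}\exp\Big(-\frac H{p'}\,\frac{1+z}{1-z}\Big)$$

shows that $|c_l|\le e^{-H(1/p'-1)}$. The conditional generating functions are

$$E(z^Y)=\frac{1-r}{p'-rpz},\qquad E(\sigma z^Y)=(1-r)f(1-p'+rpz).$$

Comparing coefficients gives $E(\sigma\mid Y=l)=p'c_l$ whenever $P(Y=l)>0$. If $p\le\kappa_1$, then $p'\le\kappa'$, so the square of this conditional mean is at most $\beta/2$. The event $p>\kappa_1$ has probability at most $\beta/2$, and $|\sigma|\le1$. By Jensen's inequality,

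$$E\{E(\sigma\mid O)^2\}\le\beta\qquad\text{for every }t_0.$$

*The bound $\alpha$.* Set $s=(\tau t_0)^{-1/2}$. As $t_0\downarrow0$ with $b$ fixed, $e^{-s\sum_jT_j}\to1(G=0)$. Dominated convergence gives

$$E\left(\sigma e^{-s\sum_jT_j}\right)\longrightarrow(1-r)f_0=2\alpha.$$

Fix $t_0$ small enough that this expectation is at least $\alpha$. This gives the required block and a curve $K$ that does not depend on $M$. $\square$
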